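# Exponential Gaps in the Bayesian Stability Zoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate differential privacy, replicability, global stability, mutual-information stability and KL (PAC-Bayes) stability are known to learn the same hypothesis classes. We show that they do not learn them with comparable numbers of examples.

First, we construct classes of VC dimension at most two that are KL-stably learnable from $O(d)$ examples, while privacy, replicability, TV-stability and mutual-information stability each require $2^d$ examples. An exponential gap between KL-stability and privacy is the largest possible.

Second, we show that every learner that is globally stable with parameter $1/k$ on $n$ examples yields a private learner that uses only $\tilde O(k^2\log n)$ examples. The known reduction is linear in $n$. The proof uses the topological Tverberg theorem. It follows that a constant global stability parameter can cost exponentially more examples than privacy.

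## 1 Introduction

Moran, Schefler and Shafer [MSS23] organize definitions of stability according to which classes they can learn. They call two definitions *weakly equivalent* if the same classes are learnable under both. In this sense the distribution-dependent definitions coincide, and each is characterized by finite Littlestone dimension.

Weak equivalence does not say whether one definition can replace another at a reasonable price. For example, the route in [MSS23] from KL-stability to privacy passes through a Ramsey argument [LM20], and it loses a tower of exponentials. We study the following finer comparison.

> *Two definitions of stability are **polynomially equivalent** if, over all hypothesis classes, the optimal sample complexity under each is bounded by a fixed polynomial in the optimal sample complexity under the other.*

Up to logarithmic factors, approximate privacy, replicability, perfect generalization and TV-stability are equivalent in this sense [BGH+23, KKMV23]. This leaves two natural questions.

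- **Can a PAC-Bayes guarantee be turned into privacy at polynomial cost?** A KL-stable learner stays close to a prior that may depend on the population. This is what the PAC-Bayes theorem [McA99] needs in order to certify generalization.
- **How much stronger than privacy is global stability?** Global stability was introduced as a step towards private learning [BLM20]. The reduction given there runs the stable learner on many disjoint samples, so it inherits that learner's sample complexity.

We find an exponential gap in both cases.

### 1.1 Our Contribution

The first result separates PAC-Bayes from privacy.

**Theorem (Informal Version of Theorem 2.1).** *For every $d$ there is a class of VC dimension at most two that has a non-vacuous PAC-Bayes guarantee with $O(d)$ examples. For this class, each of the following requires $2^d$ examples, even for improper learners:*

1. *approximate differential privacy;*
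2. *mutual-information stability;*
3. *TV-stability and replicability.*

Conversely, KL-stability always implies privacy at exponential cost (Proposition 2.2). So the worst-case price of passing from PAC-Bayes to privacy is a single exponential.

**Remark 1.1.** KL-stability bounds $\mathsf{KL}(A(S)\,\|\,\mathcal P_{\mathcal D})$ with high probability. Mutual-information stability bounds the same quantity in expectation. By Item 2, this difference alone can change the sample complexity exponentially.

The second result holds for every class.

**Theorem (Informal Version of Theorem 2.3).** *Suppose that, for every realizable population, a learner given $n$ examples outputs some fixed accurate hypothesis with probability at least $1/k$. Then the class is privately learnable from $\tilde O(k^2\log n)$ examples.*

When $n$ is large, the private learner has far too few examples to run the stable learner even once on fresh data. Combined with the lower bound of [ALMM19], the theorem gives the second row of Table 1.

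**Table 1: Two exponential gaps.**

| Class | Cheap definition | Expensive definitions |
|---|---|---|
| $\mathcal H_M$ (Theorem 2.1) | KL-stability: $O(\log M)$ | Privacy, MI, TV, replicability: $\Omega(\sqrt M)$ |
| Thresholds on $N$ points (Corollary 2.4) | Privacy: $\tilde O(\log^* N)$ [CLN+23] | Global stability with constant $k$: $2^{\Omega(\log^* N)}$ |

**Remark 1.2.** All results are information-theoretic. The classes $\mathcal H_M$ are finite but very large, and we do not improve the known bounds on private sample complexity in terms of $|\mathcal H|$. We also do not decide whether mutual-information stability is polynomially equivalent to privacy.

### 1.2 Related Works

Livni and Moran [LM20] showed that thresholds admit no non-vacuous PAC-Bayes bound. Conversely, finite Littlestone dimension implies bounded mutual information [PNG22]. Together with [ALMM19, BLM20], these results give the weak equivalences that we examine.

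The closest work to Theorem 2.1 is that of Stemmer and Tsfadia [ST26]. They construct classes of VC dimension two whose private sample complexity matches the upper bound of Moran and Yan [MY26] in terms of the Littlestone dimension. We take three ideas from them:

- encoding a lattice as a binary class by means of keys and affine functions;
- decoding a lattice element from an improper hypothesis;
- tracing one member of a hidden chain.

Section B.2 and Lemma B.5 adapt their arguments, and we give full proofs because our lattice is different. Their paper does not consider KL-stability. The new ingredients here are a lattice obtained from a locally chordal graph and the KL-stable learner that this geometry allows. Such graphs were constructed by Januszkiewicz and Świątkowski [JŚ06] and by Otto [Ott12].

Theorem 2.3 should be compared with Theorem 17 of [BLM20], which uses $\tilde O(kn)$ examples. Topological methods were brought to global stability in [CMY23, CCMY24], where they bound the stability parameter; see also [BHH+25]. Here topology is used to construct a private algorithm. Center points were used for private aggregation in [BMNS19], in a setting where averages of good solutions are good. We need no such convexity. Our last step is a standard sparse selection mechanism [BNS13, GKM20].

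## 2 Technical Overview

This section states the results in full and describes the proofs. Definitions appear in Section 3, and complete proofs appear in the appendices.

### 2.1 KL-Stability Can Be Exponentially Cheaper than Privacy

**Theorem 2.1 (Separation).** *There is a universal constant $C$ such that for every integer $M\ge 25$ there is a class $\mathcal H_M$ on a finite domain, of VC dimension at most two, with the following properties.*

1. *There is a deterministic learning rule $A$ such that:*
   - *(i) for every realizable $\mathcal D$ and every $m$, $\mathbb E_{S\sim\mathcal D^m}L_{\mathcal D}(A(S))\le Cm^{-1/4}$;*
   - *(ii) every population $\mathcal D$, realizable or not, has a prior $\mathcal P_{\mathcal D}$ such that for every $m$,*
$$\Pr_{S\sim \mathcal D^m}\big[\mathsf{KL}(A(S)\,\|\,\mathcal P_{\mathcal D})\le C\log (Mm)\big]\ge 1-Cm^{-1/4}.$$

2. *Let $1\le m\le \sqrt M/5$. Let $A$ be any learning rule whose expected loss with $m$ examples is at most $1/25$ on every realizable population. Then, on samples of size $m$:*
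   - *(i) $A$ is not $(M,\frac1{2m})$-differentially private;*
   - *(ii) $I(A(S);S)\ge M$ for some realizable population;*
   - *(iii) for some realizable population, $\mathbb E_S\,\mathsf{TV}(A(S),\mathcal P)\ge 2/3$ for every prior $\mathcal P$. In particular, $A$ is not $\rho$-replicable for any $\rho>1/3$.*

In Item 1, the divergence drops below $m/100$ at $m=O(\log M)$. Taking $M=25\cdot 4^d$ gives the informal statement. The next proposition shows that a larger gap is impossible.

**Proposition 2.2.** *Let $\mathcal H$ be a class on a finite domain, and let $A$ use $m$ examples. Suppose that on every realizable $\mathcal D$, the expected loss of $A$ is at most $\alpha$, and some prior satisfies $\mathsf{KL}(A(S)\,\|\,\mathcal P_{\mathcal D})\le K$ with probability at least $1/2$. Then a $(1,\delta)$-private rule attains loss at most $32\alpha$ with probability at least $9/10$, using*
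$$e^{O(K+1)}\,(m+1/\alpha)\log^2(2/\delta)$$
*examples.*

#### 2.1.1 Proof Idea for Theorem 2.1

We start with a properly $M$-colored graph that has two features. Every small induced subgraph is chordal. Yet the graph has a family of $M$-cliques in which each vertex of each clique can be replaced in many ways. Orienting edges towards the larger color gives a lattice in which every join is the join of two of its terms. Each example is attached to a vertex, and a sample reveals the target concept below the join of its positive vertices.

**Lower bounds.** Spread the population over one hidden clique. An accurate hypothesis reveals a vertex near that clique, and this vertex identifies the nearest member of the clique among all its replacements. So some example is leaked.

**Upper bound.** Leaking one of $M$ atoms costs only $\log M$ in divergence. The difficulty is to achieve a similar bound for *every* population. We split the sample into blocks and connect the joins of the blocks by short paths. By chordality, many paths that come from disjoint blocks meet a single clique. Since the graph has no induced four-cycle, two independent paths are unlikely to contain adjacent vertices that are both rare. So all but one of the meeting points belong to a short list that depends only on the population.

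### 2.2 From Global Stability to Privacy at Logarithmic Cost

**Theorem 2.3 (Logarithmic Reduction).** *Let $\alpha,\beta,\varepsilon,\delta\in(0,1]$. Suppose that $\mathcal H$ has an $(n,1/k)$-globally stable learner with loss $\alpha$. Then there is an $(\varepsilon,\delta)$-private rule that, on every realizable population, attains loss at most $4\alpha$ with probability at least $1-\beta$. It uses*
$$O\!\left(\frac{k\log(2k)}{\alpha\varepsilon}\left(k\log\frac{2kn}{\varepsilon}+\log\frac1{\beta\delta}\right)\right)$$
*examples.*

Thresholds on a finite set are globally stable with a parameter that does not depend on the size of the set [CMY23]. The number of examples that this requires is exponential in the private sample complexity, up to logarithmic factors in the exponent.

**Corollary 2.4.** *Every $(n,1/k)$-globally stable learner with loss $1/64$ for thresholds on $N$ points satisfies*
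$$\log(2kn)=\Omega\!\left(\frac{\log^*N}{k^2\log(2k)}\right).$$

#### 2.2.1 Proof Idea for Theorem 2.3

Split a small sample into blocks. Every mixture of their empirical distributions is realizable and is known exactly. So we can compute the output probabilities of the stable learner on such a mixture without drawing more examples.

These probabilities vary continuously with the mixture weights, and only $O(k)$ of them are large at a time. This gives a continuous map from a simplex to $\mathbb R^{O(k)}$. By the topological Tverberg theorem, one hypothesis is a likely output on many disjoint faces, each with $O(k)$ vertices.

Such a face has only $(2kn)^{O(k)}$ likely outputs in total. Privately selecting a hypothesis that is shared by many disjoint faces costs the logarithm of this number.

## 3 Preliminaries

### 3.1 Learning Theory

Logarithms are natural. A learning rule $A$ maps a sample $S\in(\mathcal X\times\{0,1\})^*$ to a distribution $A(S)$ over hypotheses $h:\mathcal X\to\{0,1\}$. We identify a hypothesis with the set of points that it accepts.

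The loss of $h$ is $L_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The loss of a distribution over hypotheses is its average loss. A population $\mathcal D$ is *realizable* if $\inf_{h\in\mathcal H}L_{\mathcal D}(h)=0$. A sample from a realizable population is almost surely consistent with a member of $\mathcal H$.

### 3.2 Definitions of Stability

We follow [MSS23]. Throughout, $S$ and $S'$ are samples of size $m$.

- **Differential privacy.** $A$ is $(\varepsilon,\delta)$-private if $A(S)(\mathcal O)\le e^\varepsilon A(S')(\mathcal O)+\delta$ for every event $\mathcal O$ and all $S,S'$ that differ in one example.
- **KL-stability.** Every $\mathcal D$ has a prior $\mathcal P_{\mathcal D}$ such that $\mathsf{KL}(A(S)\,\|\,\mathcal P_{\mathcal D})=o(m)$ with probability $1-o(1)$ over $S\sim\mathcal D^m$.
- **MI-stability.** $I(A(S);S)=o(m)$ for every $\mathcal D$.
- **TV-stability.** Every $\mathcal D$ has a prior such that $\mathbb E_S\mathsf{TV}(A(S),\mathcal P_{\mathcal D})=o(1)$.
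- **Replicability.** $A$ is $\rho$-replicable if, for every $\mathcal D$, two runs with independent samples and shared coins agree with probability at least $\rho$.
- **Global stability.** For positive integers $n,k$, the rule $A$ is $(n,1/k)$-globally stable with loss $\alpha$ if every realizable $\mathcal D$ has a hypothesis $h$ with $L_{\mathcal D}(h)\le\alpha$ that $A$ outputs, given $n$ examples, with probability at least $1/k$.

The $o(\cdot)$ terms are uniform over populations.

### 3.3 Combinatorial and Topological Tools

A *hole* is an induced cycle of length at least four. A graph is *chordal* if it has no hole. The graph of a hypergraph joins two vertices when they lie in a common hyperedge.

**Theorem 3.1 (Locally acyclic covers; [Ott12]).** *For every finite hypergraph $(V_0,\mathcal T_0)$ and every $N$, there are a finite hypergraph $(V,\mathcal T)$ and a map $\pi:V\to V_0$ such that:*

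1. *$\pi$ maps each hyperedge of $\mathcal T$ bijectively onto a hyperedge of $\mathcal T_0$, and every hyperedge of $\mathcal T_0$ arises this way;*
2. *for all $\sigma\in\mathcal T$ and $s\in\mathcal T_0$, some $\sigma'\in\mathcal T$ satisfies $\pi(\sigma')=s$ and $\pi(\sigma\cap\sigma')=\pi(\sigma)\cap s$;*
3. *the graph of $(V,\mathcal T)$ has no hole of length at most $N$.*

**Theorem 3.2 (Clique separators; [GRE84]).** *A chordal graph with non-negative vertex weights has a clique whose removal leaves no component with more than half of the total weight.*

**Theorem 3.3 (Topological Tverberg theorem; [BSS81]).** *Let $r$ be prime. For every continuous map from a simplex with $(d+1)(r-1)+1$ vertices to $\mathbb R^d$, there are $r$ pairwise disjoint faces whose images have a common point.*

## References

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

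[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.

[BHH+25] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Borsuk-Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294.

[BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.

[BMNS19] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT 2019.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. APPROX-RANDOM 2013.

[BSS81] I. Bárány, S. B. Shlosman, A. Szűcs. On a topological generalization of a theorem of Tverberg. J. London Math. Soc. 23, 1981.

[CCMY24] Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. STOC 2024.

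[CLN+23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[CMY23] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.

[GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: Tight approximation ratios. NeurIPS 2020.

[GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.

[GRE84] J. R. Gilbert, D. J. Rose, A. Edenbrandt. A separator theorem for chordal graphs. SIAM J. Algebraic Discrete Methods 5, 1984.

[JŚ06] T. Januszkiewicz, J. Świątkowski. Simplicial nonpositive curvature. Publ. Math. IHÉS 104, 2006.

[KKMV23] A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. ICML 2023.

[LM20] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS 2020.

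[McA99] D. McAllester. Some PAC-Bayesian theorems. Machine Learning 37, 1999.

[MSS23] S. Moran, H. Schefler, J. Shafer. The Bayesian stability zoo. arXiv:2310.18428.

[MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

[Ott12] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. J. ACM 59(1), 2012.

[PNG22] A. Pradeep, I. Nachum, M. Gastpar. Finite Littlestone dimension implies finite information complexity. ISIT 2022.

[ST26] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.

## A Proof of Theorem 2.3 (Logarithmic Reduction)

### A.1 Private Selection Preliminaries

**Lemma A.1 (Sparse selection).** *Let $\varepsilon,\delta,\beta\in(0,1]$. Suppose that each sample assigns non-negative integer scores to hypotheses, that replacing one example changes each score by at most one, and that at most $\Lambda$ scores are positive. There is an $(\varepsilon,\delta)$-private mechanism with the following guarantee. If the largest score $\rho$ satisfies*
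$$\rho\ge \frac8\varepsilon\log\frac{3\Lambda}{\varepsilon\delta\beta},$$
*then with probability at least $1-\beta$ it returns a hypothesis of score at least $\rho/2$.*

*Proof.* Give each hypothesis of positive score the weight $e^{\varepsilon\cdot\mathrm{score}/4}$. Give a failure symbol the weight $W=2\Lambda/(\varepsilon\delta)$. Sample an outcome in proportion to its weight.

The total weights $Z,Z'$ of two neighboring samples satisfy
$$Z'\le e^{\varepsilon/4}(Z+\Lambda)\le e^{3\varepsilon/4}Z.$$
So an outcome that is available under both samples is at most $e^\varepsilon$ times likelier under the first. Outcomes that are available only under the first have score one, so their total probability is at most $\Lambda e^{\varepsilon/4}/W\le\delta$. This proves privacy.

The probability of failure or of a score below $\rho/2$ is at most
$$(W+\Lambda e^{\varepsilon\rho/8})e^{-\varepsilon\rho/4}\le \frac{3\Lambda}{\varepsilon\delta}e^{-\varepsilon\rho/8}\le\beta.\qquad∎$$

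### A.2 Proof

Let $A$ be the globally stable learner. For a finitely supported population $\mathcal Q$, let $p_h(\mathcal Q)$ be the probability that $A$ outputs $h$ on $n$ examples drawn from $\mathcal Q$. Coupling the examples gives
$$|p_h(\mathcal Q)-p_h(\mathcal Q')|\le n\,\mathsf{TV}(\mathcal Q,\mathcal Q').\tag{1}$$
Define
$$\varphi_h(\mathcal Q)=\Big(p_h(\mathcal Q)-\frac1{2k}\Big)_+\big(2\alpha-L_{\mathcal Q}(h)\big)_+ .$$
For every $\mathcal Q$, fewer than $2k$ of these numbers are positive. If $\mathcal Q$ is realizable, at least one is positive.

**The learning rule.** Let $r\ge 8$ be a prime, to be chosen below, and set
$$t=(4k+1)(r-1)+1\le 5kr,\qquad b=\Big\lceil\tfrac2\alpha\log(300k)\Big\rceil,\qquad s=10k.$$
The sample consists of $t$ blocks of $b$ examples each. For non-empty $J\subseteq[t]$, let $\mathcal L(J)$ be the set of all $h$ such that $\varphi_h(\mathcal Q)>0$ for some mixture $\mathcal Q$ of the empirical distributions of the blocks in $J$.

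The *score* of $h$ is the largest number of pairwise disjoint sets $J$, each of size at most $s$, with $h\in\mathcal L(J)$. The learning rule applies Lemma A.1 to these scores, with confidence parameter $\beta/2$. On failure it outputs the zero function.

**Privacy.** Replacing one example affects at most one member of a disjoint family of sets $J$. So each score changes by at most one.

To count candidates, round the weights of a mixture on $J$ to multiples of $1/(4kn|J|)$, keeping their sum equal to one. This moves the mixture by at most $1/(4kn)$ in total variation. By (1), every $h\in\mathcal L(J)$ has $p_h\ge1/(4k)$ at one of the rounded mixtures. Therefore
$$|\mathcal L(J)|\le 4k\,(4kn|J|+1)^{|J|}.\tag{2}$$
So for every sample, realizable or not,
$$\sum_{1\le|J|\le s}|\mathcal L(J)|\le\Lambda:=4k\,t^s(4kns+1)^s,$$
and Lemma A.1 gives privacy.

Choose $r$ so that
$$r\ge\frac{16}\varepsilon\log\frac{6\Lambda}{\varepsilon\delta\beta}.\tag{3}$$
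Since $\log\Lambda=O(k\log(knr))$, Bertrand's postulate provides such a prime with
$$r=O\!\left(\frac1\varepsilon\Big(k\log\frac{2kn}\varepsilon+\log\frac1{\beta\delta}\Big)\right).$$
The sample size $tb$ is then as claimed.

**Some hypothesis has a high score.** Suppose that the sample is consistent with a member of $\mathcal H$. Then every mixture $\mathcal Q_w$ of the $t$ blocks is realizable, where $w$ denotes the vector of weights.

By (2), the set $\mathcal L([t])$ is finite. Assign distinct real numbers $\xi_h$ to its members, and define
$$F(w)=\sum_{h\in\mathcal L([t])}\varphi_h(\mathcal Q_w)\,(1,\xi_h,\dots,\xi_h^{4k-1})\in\mathbb R^{4k}.$$
This map is continuous on the simplex of weights. By Theorem 3.3, there are $w_1,\dots,w_r$ with pairwise disjoint supports and $F(w_1)=\dots=F(w_r)$.

The difference $F(w_i)-F(w_j)$ is a combination of fewer than $4k$ distinct Vandermonde vectors, and these are linearly independent. Hence $\varphi_h(\mathcal Q_{w_i})=\varphi_h(\mathcal Q_{w_j})$ for every $h$. So some $h$ has $\varphi_h(\mathcal Q_{w_i})>0$ for all $i$.

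The supports have total size at most $5kr$, so at least $r/2$ of them have size at most $s$. Thus $h$ has score at least $r/2$. By (3) and Lemma A.1, the output has score at least $r/4$ with probability at least $1-\beta/2$.

**A high score implies a small loss.** If $h\in\mathcal L(J)$, then $h$ has empirical loss below $2\alpha$ on some block of $J$. So a hypothesis of score at least $r/4$ belongs to some $\mathcal L(J)$ with $|J|\le s$, and has empirical loss below $2\alpha$ on at least $u=\lceil r/8\rceil$ blocks outside $J$.

Fix $J$, condition on its blocks, and fix $h\in\mathcal L(J)$ with $L_{\mathcal D}(h)>4\alpha$. By the Chernoff bound, each other block independently gives $h$ empirical loss below $2\alpha$ with probability at most $e^{-\alpha b/2}\le1/(300k)$. The probability that $u$ of them do so is at most
$$\Big(\frac{et}{u}\cdot\frac1{300k}\Big)^u\le e^{-r/8}.$$
A union bound over $J$ and $h$ gives $\Lambda e^{-r/8}\le\beta/2$. This proves Theorem 2.3. ∎

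### A.3 Proof of Corollary 2.4

Theorem 1 of [ALMM19] states the following, for a small universal constant $c>0$. A learner for thresholds on $N$ points that uses $m$ examples, has loss at most $1/16$ with probability $15/16$, and is $(0.1,\,c/(m^2\log m))$-private must have $m=\Omega(\log^*N)$.

Apply Theorem 2.3 with $\alpha=1/64$, $\beta=1/16$, $\varepsilon=0.1$ and $\delta=(2kn)^{-C'}$. It gives $m=O(C'k^2\log(2k)\log(2kn))$. For a large enough universal constant $C'$ we have $\delta\le c/(m^2\log m)$, and the corollary follows. ∎

## B Proof of Theorem 2.1 (Separation)

### B.1 The Graph and Its Lattice

Set $q=\lceil e^{2M^2}\rceil$ and $N=16M^3$. Apply Theorem 3.1 to the hypergraph on $[M]\times[q]$ whose hyperedges contain exactly one vertex with each first coordinate. Let $G$ be the graph of the resulting hypergraph $(V,\mathcal T)$. Color each $v\in V$ by the first coordinate $\chi(v)$ of $\pi(v)$. Then:

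- **(G1)** $\chi$ is a proper $M$-coloring of $G$, and $\mathcal T$ is a non-empty family of $M$-cliques.
- **(G2)** For every $\sigma\in\mathcal T$ and $z\in\sigma$, at least $q$ members of $\mathcal T$ contain $\sigma\setminus\{z\}$.
- **(G3)** $G$ has no hole of length at most $N$.

Write $x\le y$ if some path from $x$ to $y$, possibly of length zero, has increasing colors. Such a path has at most $M$ vertices. Let $\hat V$ be this partial order with a new least element $\hat0$ and a new greatest element $\hat1$.

**Lemma B.1.** *Every subset of $\hat V$ has a join. The join of a subset of $V$ is the join of at most two of its members.*

*Proof.* We rule out two types of configurations $x_1,\dots,x_r,u_1,\dots,u_r\in V$.

- Type I ($r=2$): $x_i\le u_j$ for all $i,j$, and no $w$ satisfies $x_1,x_2\le w\le u_1,u_2$.
- Type II ($r=3$): $x_i\le u_j$ if and only if $i\ne j$.

This suffices. Without Type I, two vertices cannot have two different minimal upper bounds, so joins exist. If none of three vertices lies below the join of the other two, then these vertices and their pairwise joins form a configuration of Type II. So from any three vertices one can be dropped without changing the join.

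Suppose that a configuration exists, and take one of its type that minimizes $\sum_j\chi(u_j)-\sum_i\chi(x_i)$. In either type the $2r$ vertices are distinct, each $u_j$ lies above exactly two of the $x_i$, and each $x_i$ lies below exactly two of the $u_j$. Minimality gives two facts.

- (a) If $p\le u_j$, and $p$ lies above both of the $x_i$ that are below $u_j$, then $p=u_j$.
- (b) If $p\ge x_i$, and $p$ lies below both of the $u_j$ that are above $x_i$, then $p=x_i$.

Indeed, substituting $p$ for $u_j$ or $x_i$ preserves the type.

Whenever $x_i\le u_j$, let $Q_{ij}$ be a shortest increasing path from $x_i$ to $u_j$. It is an induced path. Consider $p\in Q_{ij}$ and $p'\in Q_{i'j'}$ with $p\le p'$ and $(i,j)\ne(i',j')$. If $i\ne i'$, then (a) gives $p'=u_{j'}$. If $j\ne j'$, then (b) gives $p=x_i$. In every case, both $p$ and $p'$ lie on $Q_{ij'}$.

Taking $p=p'$ shows that the paths meet only at shared endpoints, so their union is a cycle. Taking $p$ and $p'$ adjacent shows that this cycle has no chord. Its length is between $4$ and $6M$, which contradicts (G3). ∎

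**Lemma B.2.** *Let $v\in V$, and let $\tau$ be a clique of size $M-1$. At most one vertex $z\notin\tau$ is adjacent to all of $\tau$ and satisfies*
$$\operatorname{dist}(v,z)\le\min\{\operatorname{dist}(v,\tau),\,2M\}.$$

When such a vertex exists, we call it the vertex *traced by* $(v,\tau)$.

*Proof.* Suppose that $z\ne z'$ both qualify. They have the same color, so they are not adjacent. Shortest paths from $v$ to $z$ and to $z'$ avoid $\tau$. So there is an induced path $Q$ from $z$ to $z'$, of length at most $4M$, that avoids $\tau$.

Each $u\in\tau$ is adjacent to both ends of $Q$. If $u$ were not adjacent to some vertex of $Q$, then $u$ and a segment of $Q$ would form a hole of length at most $4M+2$. Hence $\tau$ and the first two vertices of $Q$ form a clique of size $M+1$. This contradicts (G1). ∎

### B.2 The Hypothesis Class

We apply the encoding of [ST26] to $\hat V$. Write $u\perp v$ if $u$ and $v$ have no common lower bound in $V$.

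Let $\kappa=100|V|$, and let $\mathbb F$ be a finite field with at least $|V|\kappa^2$ elements. Fix a set $\mathcal K\subseteq\mathbb F$ of $\kappa$ *keys*. Fix pairwise disjoint sets $I_x\subseteq\mathbb F$ for $x\in V$, each of size $\kappa^2$.

A parameter $\omega$ consists of an affine function $T:\mathbb F\to\mathbb F$ and, for each $v\in V$, a key $k_v\in\mathcal K$ and an affine function $\ell_v$. For $v\in V$ and $x\in V\cup\{\hat1\}$, define
$$c_v=\sum_{u\perp v}k_u,\qquad f_x=T+\sum_{v\in V:\ v\ge x}c_v\ell_v,\qquad w_x=(k_v,\ell_v)_{v\in V:\ v\not\ge x}.$$

A domain point is a tuple $(x,w,a,b)$, where $x\in V$, the list $w$ has the format of $w_x$, $a\in I_x$ and $b\in\mathbb F$. We call $x$ the *base* of the point. The concept $h_\omega$ accepts the point exactly when $w=w_x$ and $b=f_x(a)$. Let $\mathcal H_M$ be the class of all $h_\omega$.

**Lemma B.3.** *If two concepts accept the same two distinct points, with bases $x$ and $x'$, then they agree on every point whose base is at most $x\vee x'$. Consequently, $\mathcal H_M$ has VC dimension at most two.*

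*Proof.* Let $y=x\vee x'$. We have $v\not\ge y$ exactly when $v\not\ge x$ or $v\not\ge x'$. So the two points determine $w_y$.

Let $z\in V$ satisfy $z\le y$. The list $w_z$ is part of $w_y$, and
$$f_z-f_y=\sum_{v\ge z,\ v\not\ge y}c_v\ell_v .$$
Each $\ell_v$ in this sum appears in $w_y$. If $u\perp v$ and $v\ge z$, then $u\not\ge z$, so $k_u$ appears in $w_y$ too. Thus $w_y$ determines $f_z-f_y$.

Two distinct points accepted by one concept have different arguments $a$. So the two points determine two values of the affine function $f_y$. They therefore determine $f_y$ and every $f_z$ with $z\le y$.

Finally, take three points that some concept accepts. By Lemma B.1, one of their bases lies below the join of the other two. Every concept that accepts those two points then accepts the third. ∎

### B.3 The KL-Stable Learner

The main step is to select a vertex from a short list that depends only on the population.

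**Lemma B.4.** *Let $\gamma\in(0,1/2]$ and $t=\min\{\lceil1/\gamma\rceil,M+1\}$. There is a function $\operatorname{sel}:\hat V^{2t}\to\hat V$ with two properties.*

1. *For every input, $y_i\le\operatorname{sel}(y_1,\dots,y_{2t})\le y_1\vee\dots\vee y_{2t}$ for some $i$.*
2. *Every distribution $\mu$ on $\hat V$ has a set $U_\mu$ of size $(M/\gamma)^{O(1)}$ such that, for independent $y_i\sim\mu$, the output lies in $U_\mu$ with probability at least $1-2\gamma$.*

*Proof.* For each unordered pair $y,y'\in V$ with $y\vee y'\ne\hat1$, fix increasing paths from $y$ and from $y'$ to $y\vee y'$. Let $R(y,y')$ be the union of their vertex sets. This set is connected, contains $y$ and $y'$, and has at most $2M$ vertices. For all other pairs in $\hat V$, let $R(y,y')=\emptyset$.

**Definition of the function.** Use the first case that applies.

- *Case 1.* If some $y_i=\hat0$, return $\hat0$. Otherwise, if $\bigvee_i y_i=\hat1$, return $\hat1$.
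- *Case 2.* If $R(y_i,y_j)\cap R(y_{i'},y_{j'})\ne\emptyset$ for four distinct indices, return a vertex of such an intersection.
- *Case 3.* Otherwise, proceed as follows.

In Case 3 the $y_i$ are distinct, because $t\ge2$ and Case 2 does not apply. The union of all the sets $R(y_i,y_j)$ has at most $4t^2M\le N$ vertices. By (G3), it induces a chordal graph. By Theorem 3.2, this graph has a clique $K$ whose removal leaves at most $t$ of the $y_i$ in each component.

List the $y_i$ component by component, treating those in $K$ as singletons. Match position $a$ with position $a+t$. No matched pair lies inside one component. So for each matched pair, the connected set $R(y_i,y_j)$ meets $K$. Pick one vertex of this intersection for each pair.

The $t$ picks are distinct and pairwise adjacent. In particular, Case 3 occurs only if $t\le M$, and then $1/t\le\gamma$. Make all these choices as a function of the *set* $\{y_1,\dots,y_{2t}\}$. Return the pick of the pair that contains $y_1$.

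Property 1 holds in every case.

**Rare vertices are rarely adjacent.** Let $p_u=\Pr_{y,y'\sim\mu}[u\in R(y,y')]$, so that $\sum_up_u\le2M$. Set
$$\theta=\frac{\gamma^2}{(64t^4)^2M^5},$$
and call $u$ *rare* if $p_u<\theta$. Let $U_\mu$ consist of $\hat0$, $\hat1$ and the at most $2M/\theta$ vertices that are not rare.

In the following computation, all sums over vertices range over rare vertices. Let $N[v]$ be the closed neighborhood of $v$, and define
$$d_{v,i}=\sum_{u\in N[v],\ \chi(u)=i}p_u,\qquad E=\sum_vp_v\sum_{i=1}^Md_{v,i}.$$
By the Cauchy–Schwarz inequality,
$$E^2\le 2M^2\sum_{v,i}p_vd_{v,i}^2=2M^2\sum_{\chi(u)=\chi(u')}p_up_{u'}\sum_{v\in N[u]\cap N[u']}p_v .$$
Distinct vertices $u,u'$ of the same color are not adjacent. Since $G$ has no hole of length four, their common neighbors form a clique. So the inner sum is at most $M\theta$ when $u\ne u'$. The terms with $u=u'$ contribute at most $\theta(2M)^2$ to the double sum. Hence
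$$E^2\le2M^2(2M)^2(M+1)\theta\le16M^5\theta .$$

Call the input *bad* if, for some four distinct indices, $R(y_i,y_j)$ and $R(y_{i'},y_{j'})$ contain rare vertices that are equal or adjacent. These two sets are independent. So the input is bad with probability at most $(2t)^4E\le\gamma$.

Suppose that the input is not bad. In Cases 1 and 2 the output lies in $U_\mu$. In Case 3, at most one of the $t$ picks is rare. Being bad and being in Case 3 are both invariant under permuting the input. Given the set of inputs, $y_1$ is uniform on that set. So the output is rare with conditional probability at most $1/t\le\gamma$. ∎

**Proof of Item 1 of Theorem 2.1.** For a sample $S$, let $S^+$ be its set of positively labeled points. Let $J(S)$ be the join of their bases, with $J(S)=\hat0$ if $S^+=\emptyset$. For independent $S\sim\mathcal D^a$ and $S'\sim\mathcal D^{a'}$,
$$\Pr[J(S)\not\le J(S')]\le\frac{2a}{a+a'}.\tag{4}$$
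Indeed, by Lemma B.1, some set of at most two positions attains the join of the combined sample. Choose such a set uniformly. By exchangeability, it meets $S$ with probability at most $2a/(a+a')$.

For $y\in\hat V$, define a hypothesis $g(S,y)$ as follows.

- If $|S^+|\le1$, let $g(S,y)=S^+$.
- If $|S^+|\ge2$, $y\le J(S)$, and some concept accepts all of $S^+$, let $g(S,y)$ be the set of points with base at most $y$ that this concept accepts.
- Otherwise, let $g(S,y)=\emptyset$.

By Lemmas B.1 and B.3, the second case does not depend on the choice of concept.

> **The learning rule $A$.** Take $\gamma$ and $t$ as in Lemma B.4. Let $b=\lceil\gamma^{-2}\rceil$ and $b'=\lceil2tb/\gamma\rceil$.
> 1. Draw $2t$ blocks of $b$ examples. Let $y_i$ be the value of $J$ on block $i$, and let $y=\operatorname{sel}(y_1,\dots,y_{2t})$.
> 2. Draw three fresh samples $S_1,S_2,S_3$ of size $b'$, and let $g_j=g(S_j,y)$.
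> 3. If two of $g_1,g_2,g_3$ are equal, return that hypothesis. Otherwise return $\emptyset$.

This uses at most $C_0\gamma^{-4}$ examples, for a universal constant $C_0$. Given $m$ examples, set $\gamma=(C_0/m)^{1/4}$. If this exceeds $1/2$, return $\emptyset$; both claims are then trivial for large $C$.

*Accuracy.* Let $\mathcal D$ be realizable. Let $e(z)$ be the probability of drawing a positive example whose base is not at most $z$. By (4) and Property 1 of Lemma B.4,
$$\mathbb E\,e(y)\le\sum_i\mathbb E\,e(y_i)\le 4t/b\le8\gamma .$$
For the same reasons, $y\le J(S_j)$ holds for all three $j$ with probability at least $1-6\gamma$.

Let $e_j=L_{\mathcal D}(S_j^+)$ if $|S_j^+|\le1$, and let $e_j=0$ otherwise. Among $b'+1$ examples, at most two can be a new positive point while the remaining examples contain at most one distinct positive point. So $\mathbb E\,e_j\le2/b'$ by exchangeability.

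Suppose that $y\le J(S_j)$ for all $j$. All indices with $|S_j^+|\ge2$ give the same hypothesis, and its loss is $e(y)$. Every other $g_j$ has loss $e_j$. If the three hypotheses are all different, then two of them, say $g_1$ and $g_2$, are disjoint sets of the latter kind. In that case $\emptyset$ has loss at most $e_1+e_2$.

In all cases the output has loss at most $e(y)+e_1+e_2+e_3$. So the expected loss is $O(\gamma)$.

*Stability.* Let $\mathcal D$ be arbitrary, and let $\mu$ be the law of $y_1$. For $z\in\hat V$, let $\mathcal G_z$ be the set of values that $g(S_1,z)$ takes with probability at least $\gamma$. Then $|\mathcal G_z|\le1/\gamma$.

Given $y$, the hypotheses $g_j$ are independent and identically distributed. So two of them agree on a value outside $\mathcal G_y$ with probability at most $3\gamma$. By Lemma B.4, with probability at least $1-5\gamma$ the output lies in
$$\mathcal L_m=\{\emptyset\}\cup\bigcup_{z\in U_\mu}\mathcal G_z .$$
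This set depends only on $\mathcal D$ and $m$, and has size $(Mm)^{O(1)}$. For the small values of $m$ excluded above, set $\mathcal L_m=\{\emptyset\}$. Define
$$\mathcal P_{\mathcal D}=\sum_{m\ge1}\frac6{\pi^2m^2}\operatorname{Uniform}(\mathcal L_m).$$
The rule $A$ is deterministic. When its output $h$ lies in $\mathcal L_m$, the divergence equals $\log(1/\mathcal P_{\mathcal D}(h))=O(\log(Mm))$. ∎

### B.4 The Lower Bounds

Let $A$ and $m$ be as in Item 2 of Theorem 2.1. Draw a uniform parameter $\omega$ and an independent uniform clique $\sigma=\{z_1,\dots,z_M\}\in\mathcal T$, where $\chi(z_j)=j$. Note that $z_1\le\dots\le z_M$.

The realizable population $\mathcal D_{\sigma,\omega}$ draws an example as follows. Choose $x\in\sigma$ and $a\in I_x$ uniformly. With probability $1/2$ let $b=f_x(a)$, and otherwise let $b$ be uniform in $\mathbb F$. Output the point $(x,w_x,a,b)$, labeled by $h_\omega$.

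Let $S\sim\mathcal D_{\sigma,\omega}^m$ and $h\sim A(S)$.

**Lemma B.5 (Decoding; after [ST26]).** *There is a function $v(h,\omega)\in V$ such that $\operatorname{dist}(v(h,\omega),z_M)\le2M$ with probability at least $0.78$.*

*Proof.* Define the advantage of $h$ at a base $x$ by
$$\operatorname{adv}(x,\omega)=\mathbb E_{a\in I_x}\,h(x,w_x,a,f_x(a))-\mathbb E_{a\in I_x,\,b\in\mathbb F}\,h(x,w_x,a,b).$$
The loss of $h$ on examples with base $x$ is at least $\frac12\big(1-\operatorname{adv}(x,\omega)-1/|\mathbb F|\big)$. By Markov's inequality, $h$ has loss at most $1/5$ with probability at least $4/5$. In that event, some $x^*\in\sigma$ has advantage at least $1/2$.

Let $\omega^{v\to\xi}$ denote $\omega$ with the key $k_v$ replaced by $\xi$. *Discard* a vertex $v$ if, for some $x\in V$, the true key $k_v$ is the only $\xi\in\mathcal K$ with $\operatorname{adv}(x,\omega^{v\to\xi})\ge1/2$. Let $v(h,\omega)$ be the first vertex, in a fixed order, that is not discarded. If every vertex is discarded, use a default vertex.

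*The vertex $z_M$ is rarely discarded.* Let $x\in\sigma$. The list $w_x$ omits $k_{z_M}$. Every $v\ge x$ shares the lower bound $x$ with $z_M$, so $f_x$ does not involve $k_{z_M}$ either. Hence $k_{z_M}$ is uniform given $\sigma$, $h$ and the rest of $\omega$.

Under this conditioning, the numbers $\operatorname{adv}(x,\omega^{z_M\to\xi})$ are fixed for all $x\in V$ and $\xi\in\mathcal K$. Each $x$ singles out at most one key. So $z_M$ is discarded with probability at most $|V|/\kappa=1/100$.

*Vertices $v\perp z_M$ are usually all discarded.* Condition on $\sigma$, on all keys, on all $\ell_u$ with $u\ne z_M$, and on $T+c_{z_M}\ell_{z_M}$. These determine $\mathcal D_{\sigma,\omega}$ and leave $\ell_{z_M}$ uniform. So $\ell_{z_M}$ remains uniform after we also condition on $h$. Suppose that $x^*$ exists, and take the first such vertex. It is now fixed.

For $v\perp z_M$ and $\xi\ne k_v$, the affine function at $x^*$ under $\omega^{v\to\xi}$ is
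$$f_{x^*}+(\xi-k_v)\sum_{u\ge x^*,\ u\perp v}\ell_u .$$
The sum contains $\ell_{z_M}$, so this affine function is uniform. The corresponding list at $x^*$ omits $\ell_{z_M}$, so it is fixed.

The values of a uniform affine function are uniform and pairwise independent. Thus $\operatorname{adv}(x^*,\omega^{v\to\xi})$ has mean zero and variance at most $1/(4\kappa^2)$. By Chebyshev's inequality, it reaches $1/2$ with probability at most $1/\kappa^2$. By a union bound over $v$ and $\xi$, every $v\perp z_M$ is discarded except with probability $1/100$.

Altogether, with probability at least $0.78$, the vertex $v(h,\omega)$ shares a lower bound with $z_M$. Their distance is then at most $2M$. ∎

**Proof of Item 2 of Theorem 2.1.** Write $v=v(h,\omega)$ and $\tau_j=\sigma\setminus\{z_j\}$. Let $j(h)$ be the least index that minimizes $\operatorname{dist}(v,z_j)$. Let $E_j$ be the event that $j(h)=j$ and that $z_j$ is the vertex traced by $(v,\tau_j)$. When the conclusion of Lemma B.5 holds, $E_{j(h)}$ occurs.

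Let $N_j$ count the examples whose base has color $j$. Some $N_j$ exceeds one with probability at most $m^2/(2M)\le0.02$.

By (G2), given $\tau_j$, the vertex $z_j$ is uniform on at least $q$ vertices. Given $\tau_j$, $\omega$ and $N_j=0$, the hypothesis $h$ is independent of $z_j$. So Lemma B.2 gives $\Pr[E_j,\,N_j=0]\le1/q$. Therefore
$$\sum_{j=1}^M\Pr[E_j,\ N_j=1]\ge0.76-\frac Mq\ge\frac34.\tag{5}$$

*(i) Privacy.* Suppose that $A$ is $(\varepsilon,\delta)$-private. Condition on $\omega$, on $\tau_j$, and on the colors of all the examples, with $N_j=1$. Replace the example of color $j$ by a fixed example.

The modified sample is independent of $z_j$. So the vertex decoded from the output of $A$ on this sample traces $z_j$ with probability at most $1/q$. Applying privacy for each value of $z_j$ and averaging gives
$$\Pr[E_j\mid N_j=1]\le e^\varepsilon/q+\delta .$$
Since $\sum_j\Pr[N_j=1]\le m$, inequality (5) yields $3/4\le m(e^\varepsilon/q+\delta)$. This is false for $\varepsilon=M$ and $\delta=1/(2m)$.

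*(ii) Mutual information.* By (5), there are $j$, $\tau$ and $\omega$ with
$$\Pr[E_j,\ N_j=1\mid\tau_j=\tau,\ \omega]\ge\frac3{4M}.$$
Let $\mathcal D$ be the average of $\mathcal D_{\sigma,\omega}$ over all $\sigma\in\mathcal T$ that contain $\tau$. It is realized by $h_\omega$.

For $S\sim\mathcal D^m$, let $Z$ be the base of the first example of color $j$. If there is no such example, let $Z$ be an independent uniform completion of $\tau$ to a member of $\mathcal T$. Then $Z$ is uniform on at least $q$ vertices.

On the event $N_j=1$, the pair $(S,Z)$ has the same law as $(S,z_j)$ in the conditioned experiment above. So the vertex traced by $(v(h,\omega),\tau)$, which is a function of $h$, equals $Z$ with probability at least $3/(4M)$. By data processing and Fano's inequality,
$$I(A(S);S)\ge I(h;Z)\ge\frac3{4M}\log q-\log2\ge M .$$

*(iii) TV-stability and replicability.* For fixed $\sigma$ and $\omega$, let $\mathcal O_S$ be the set of hypotheses $h$ such that the color $j(h)$ occurs in $S$. By (5), some $\sigma$ and $\omega$ satisfy $\mathbb E_S\,A(S)(\mathcal O_S)\ge3/4$.

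Any prior $\mathcal P$ satisfies $\mathbb E_S\,\mathcal P(\mathcal O_S)\le m/M\le1/25$. Hence $\mathbb E_S\mathsf{TV}(A(S),\mathcal P)\ge2/3$.

If $A$ is $\rho$-replicable, its shared coins couple $A(S)$ and $A(S')$ for independent $S,S'$. So $\mathbb E\,\mathsf{TV}(A(S),A(S'))\le1-\rho$. By convexity, the prior $\mathcal P=\mathbb E_{S'}A(S')$ satisfies $\mathbb E_S\mathsf{TV}(A(S),\mathcal P)\le1-\rho$. Thus $\rho\le1/3$. ∎

## C Proof of Proposition 2.2 (The Gap Is at Most Exponential)

We use correlated sampling, as in [GKM21, BGH+23].

A *seed* $R$ assigns independent rate-one exponential variables $R_h$ to the finitely many hypotheses. For a distribution $\mathcal Q$ over hypotheses, let $s_R(\mathcal Q)$ be the hypothesis that minimizes $R_h/\mathcal Q(h)$. If $\mathcal Q(h)$ and $\mathcal P(h)$ are positive, then
$$\Pr_R[s_R(\mathcal Q)=s_R(\mathcal P)=h]=\Big(\sum_g\max\Big\{\frac{\mathcal Q(g)}{\mathcal Q(h)},\frac{\mathcal P(g)}{\mathcal P(h)}\Big\}\Big)^{-1}\ge\frac12\min\{\mathcal Q(h),\mathcal P(h)\}.\tag{6}$$

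Fix a realizable $\mathcal D$, and let $\mathcal P=\mathcal P_{\mathcal D}$. Call $h$ *good* if $L_{\mathcal D}(h)\le8\alpha$.

With probability at least $1/4$ over $S$, the posterior $\mathcal Q=A(S)$ has loss at most $4\alpha$ and divergence at most $K$ from $\mathcal P$. Such a posterior gives mass at least $1/2$ to good hypotheses. It also satisfies $\mathbb E_{\mathcal Q}(\log(\mathcal Q/\mathcal P))_+\le K+1$. So it gives mass at most $1/4$ to hypotheses with $\mathcal Q(h)>e^{4(K+1)}\mathcal P(h)$. Hence
$$\sum_{h\text{ good}}\min\{\mathcal Q(h),\mathcal P(h)\}\ge\tfrac14e^{-4(K+1)} .$$

Let $\eta=e^{-4(K+1)}/64$. By (6), with probability at least $2\eta$ over $(R,S)$, the hypothesis $s_R(\mathcal P)$ is good and equals $s_R(A(S))$. Call a seed *useful* if $s_R(\mathcal P)$ is good and $\Pr_S[s_R(A(S))=s_R(\mathcal P)]\ge\eta$. Then a random seed is useful with probability at least $\eta$.

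The private rule draws $\lambda=\lceil3/\eta\rceil$ seeds, independently of the data. It uses $t=\lceil C_1\eta^{-1}\log(2/(\eta\delta))\rceil$ blocks, where $C_1$ is a large constant. Each block contains a sample $S$ of size $m$ and $O(\log(\lambda t)/\alpha)$ validation examples. A block *lists* those hypotheses $s_R(A(S))$, over the $\lambda$ seeds, whose validation loss is at most $16\alpha$.

The score of a hypothesis is the number of blocks that list it. Apply Lemma A.1 with $\varepsilon=1$, $\Lambda=\lambda t$ and $\beta=1/100$. This rule is $(1,\delta)$-private and has the stated sample complexity.

With probability at least $1-e^{-3}$, one of the seeds is useful. By Chernoff bounds, with probability at least $0.98$, the hypothesis of that seed then has score at least $\eta t/2$, and no listed hypothesis has loss above $32\alpha$. For large $C_1$, the score $\eta t/2$ exceeds the threshold in Lemma A.1. So with probability at least $9/10$ overall, the rule returns a hypothesis of loss at most $32\alpha$. ∎
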